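# The Arithmetic Cost of Estimating Arbitrarily Large Condition Numbers of Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized algorithms that estimate, within a prescribed factor, the condition number of an $n\times n$ symmetric positive definite matrix with a given sparsity pattern. The algorithms may apply the four arithmetic operations and comparisons to the entries in any way. We consider the cost that suffices however large the condition number is.

We prove that an estimator for a pattern bordered by one full row and column yields a randomized, arbitrarily accurate linear solver for the original pattern. The cost grows only by an absolute constant factor, no matter how rough the estimator is. For every connected planar pattern, and more generally for connected patterns excluding a fixed minor, we determine the cost of both problems up to a factor $n^{o(1)}$. It is attained by nested dissection with fast matrix multiplication. For the five-point pattern on a square grid it is $n^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The lower bounds for estimation use extremely ill-conditioned matrices.

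## 1 Introduction

Let $A$ be a sparse symmetric positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $\operatorname{cond}A=\lambda_1/\lambda_n$. For a given $\alpha>1$ we want a number $\kappa$ which, with high probability, satisfies

$$\kappa\le\operatorname{cond}A\le\alpha\kappa. \tag{1}$$

Dixon [16] obtains such a number by solving a few linear systems with $A$. Kuczyński and Woźniakowski [20] regard solves and factorizations as too costly for large matrices and use the Lanczos algorithm with a random start instead. They point out that a large $\alpha$ is often acceptable. Their method is attractive when $\operatorname{cond}A\le M$ for a moderate $M$, but the number of steps in their guarantee grows with $M$ until it reaches $n$. For later work see [5] and [28].

This leaves a basic question. Is one rough number really cheaper than the solution of a linear system, or than a factorization? Lower bounds on the number of matrix-vector products, such as those in [7] and [15], do not answer it, since an algorithm may exploit the entries and the pattern of a sparse matrix.

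We study this question in the real number model, with the operations $+,-,\times,/$, comparisons and randomization. The pattern is a graph $G$. Let $\operatorname{est}(G,\alpha)$ be the least cost that suffices for (1) for every bound $M$. Let $\operatorname{sol}(G)$ be the least cost that suffices for solving $Ay=c$ for every $M$, every accuracy and every failure probability. The algorithms may depend on these parameters, but the bound on their cost may not. Section 2 gives the definitions and relates estimators to multiples of the determinant.

In Section 3 we turn estimators into solvers. Let $G^+$ be $G$ bordered by one full row and column. For every $G$ and every $\alpha>1$ we get

$$C^{-1}\operatorname{sol}(G)\le\operatorname{est}(G^+,\alpha)\le C\Big(1+\frac{\ln n}{\ln\alpha}\Big)\operatorname{sol}(G),$$

with an absolute constant $C$. The second inequality is Dixon's method. The first shows that, on bordered patterns, his method with the best solver is optimal up to a constant if $\alpha\ge n$, and up to $O(\ln n)$ if $\alpha$ is fixed. For the seven-point pattern in three dimensions, the border can be replaced by one refinement of the grid.

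In Sections 4 and 5 we bound the costs themselves. Let $\Gamma(G)$ be the largest value of $\sum_s k_s^\omega$ over all families of disjoint $k_s\times k_s$ grid minors of $G$. For every connected $G$, both costs are at least $C^{-1}\Gamma(G)$. If $G$ is also planar, or excludes some other fixed minor, and $\alpha$ is fixed, then both are at most $n^{o(1)}\Gamma(G)$. So on each such pattern no estimator and no solver beats a complete nested dissection factorization by more than $n^{o(1)}$. This covers the pattern of the two-dimensional Laplace matrices tested in [20].

These results do not give lower bounds for estimation when $M$ is moderate. We discuss this and other restrictions in Section 6.

Nested dissection is due to George [17], and the upper bound $n^{\omega/2+o(1)}$ for planar patterns is known, see [2] and [21]. The earlier optimality results that we know compare it with other elimination orderings [1], [19], [21], or with algorithms under similar restrictions [13]. Demmel, Diament and Malajovich [14] showed, under technical assumptions, that coarse deterministic condition estimation for dense triangular matrices is as hard as testing whether a matrix product is zero.

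Our proofs use several ideas from algebraic complexity. Lower bounds through multiples of a polynomial go back to Lickteig and his coauthors, see [8] and [10]. Bürgisser [8], who credits Lickteig with an earlier proof, recovers from such a multiple the Taylor expansion of a hypersurface at a fixed point. In Section 3 the point moves with the input, and one gradient then gives the whole solution vector. Andrews [3], building on [4], proved that multiples of the dense determinant are as hard as matrix multiplication. Section 4 extends his theorem to products of determinants and transfers it to sparse patterns.

## 2 Estimators and multiples of the determinant

A pattern is a simple graph $G$ on the vertices $1,\dots,n$, where $n\ge2$. Let $\operatorname{Sym}(G)$ be the space of real symmetric matrices with $a_{ij}=0$ whenever $i\ne j$ are not adjacent. Its dimension $N=N(G)$ is the number of vertices plus the number of edges. Let $\operatorname{Sym}(G,M)$ consist of its positive definite members with condition number at most $M$. Norms are Euclidean unless marked otherwise. The letter $C$ denotes absolute constants, not always the same.

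A deterministic algorithm is a finite computation tree. An operand is an input, an arbitrary real constant, or an earlier result. Each inner node either applies one of $+,-,\times,/$ to two operands, or branches three ways on the sign of an operand. Each leaf names the operands that form the output. Division by zero counts as failure.

A randomized algorithm is a random tree, chosen independently of the input, whose output is jointly measurable in the random choice and the input. Its *cost* is $N$, for reading the matrix, plus the largest depth of its trees. Random numbers are thus free, and so is all work that depends only on the pattern.

An *$\alpha$-estimator* on $\operatorname{Sym}(G,M)$ returns, for each $A$ in this set, a number satisfying (1) with probability at least $2/3$. Let $\operatorname{est}(G,\alpha,M)$ be the least cost of such an algorithm, and put

$$\operatorname{est}(G,\alpha)=\sup_M\operatorname{est}(G,\alpha,M).$$

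An *$(\varepsilon,\delta)$-solver* on $\operatorname{Sym}(G,M)$ returns, for each $A$ in this set and each $c\in\mathbb R^n$, a vector $y$ with

$$\|y-A^{-1}c\|\le\varepsilon\|A^{-1}c\|$$

with probability at least $1-\delta$. Let $\operatorname{sol}(G)$ be the supremum, over all $M$ and all $\varepsilon,\delta>0$, of the least cost of such an algorithm. Gaussian elimination shows that $\operatorname{sol}(G)$ is finite, and Theorem 3 will show the same for $\operatorname{est}(G,\alpha)$. Lower bounds on these numbers apply in particular to a single algorithm that works for all positive definite matrices with pattern $G$.

We need one more measure of cost. Consider the real polynomials that can be computed from given variables and real constants by at most $\ell$ additions, subtractions and multiplications. Their degrees are at most $2^\ell$, so they lie in a finite-dimensional space, on which we fix a norm. Let $\mathcal C_\ell$ be the closure of the set of their scalar multiples. For a polynomial $g\ne0$ let

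$$\operatorname{exc}(g)=\min\{\ell:\ gh\in\mathcal C_\ell\text{ for some polynomial }h\ne0\}.$$

This is an approximative form of the exclusion complexity, see [8]. We write $\det_G$ for the determinant as a polynomial on $\operatorname{Sym}(G)$, and put $\operatorname{exc}(G)=\operatorname{exc}(\det_G)$.

Partition a matrix of $\operatorname{Sym}(G)$ as

$$\begin{pmatrix}A'&b\\ b^T&z\end{pmatrix},$$

where $z$ is a scalar. Let $u$ denote the $N-1$ free entries other than $z$, and put $\phi(u)=b^T(A')^{-1}b$. Then $\det_G=(z-\phi(u))\det A'$.

**Lemma 1** *Let $G$ be connected. Then $\det_G$ is irreducible. If it does not divide a polynomial $f$, then $f(u,\phi(u))$ is a nonzero rational function.*

**Proof:** Suppose $\det_G=PQ$. The determinant has degree one in each $a_{ii}$, so each $a_{ii}$ occurs in exactly one factor. This splits the vertices into sets $V_P$ and $V_Q$. The coefficient of $\prod_{i\in V_P}a_{ii}$ in $P$ and that of $\prod_{i\in V_Q}a_{ii}$ in $Q$ have product one. After scaling, both equal one.

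Comparing the coefficients of $\prod_{i\in V_Q}a_{ii}$ in $\det_G=PQ$ shows that $P$ is the principal minor on $V_P$. Likewise $Q$ is the principal minor on $V_Q$. If both sets were nonempty, some edge $ij$ would join them, and $a_{ij}$ would occur in $\det_G$ but not in $PQ$. Hence one factor is constant.

If $f(u,\phi(u))=0$, then $\det_G$ divides $f$ in $\mathbb R(u)[z]$. By irreducibility and Gauss's lemma it divides $f$ in $\mathbb R[u,z]$. $\square$

**Lemma 2** *Let $K$ and $U$ be compact metric spaces and let $\mu$ be a Borel probability measure on $U$. Let $\Psi:K\times U\to\mathbb R$ be continuous, with $\mu\{u:\Psi(p,u)=0\}=0$ for each $p\in K$. Then for every $\delta>0$ there is $\eta>0$ such that*

$$\mu\{u:|\Psi(p,u)|<\eta\}\le\delta\quad\text{for all }p\in K.$$

**Proof:** Otherwise there are $p_j\to p$ and $\eta_j\to0$ with $\mu\{|\Psi(p_j,\cdot)|<\eta_j\}>\delta$. Since $\Psi(p_j,\cdot)\to\Psi(p,\cdot)$ uniformly, we have $\mu\{|\Psi(p,\cdot)|<\eta\}>\delta$ for every $\eta>0$. Letting $\eta\to0$ gives a contradiction. $\square$

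**Theorem 1** *For every connected $G$ and every $\alpha>1$,*

$$\operatorname{exc}(G)\le4\operatorname{est}(G,\alpha).$$

**Proof:** Let $L$ be an integer with $0\le 4L<\operatorname{exc}(G)$. We find $M$ for which no $\alpha$-estimator on $\operatorname{Sym}(G,M)$ has depth at most $L$.

In a tree of depth at most $L$, represent every operand by a numerator and a denominator, using the usual rules for fractions without cancellation. One operation on fractions takes at most four operations on polynomials, so all these polynomials lie in $\mathcal C_{4L}$. On an input that reaches an operand without failure, its denominator is nonzero and its value is the quotient.

List the numerators and denominators of all tested operands, divisors and outputs of the tree. The list has at most $s=3^{L+1}$ members. Their signs at an input determine its path, and whether it leads to a division by zero.

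Let $\Lambda$ be the graph Laplacian of $G$. It is singular, its leading block of order $n-1$ is positive definite, and its largest eigenvalue is at least $2$. Let $U$ be a small closed cube centered at the $u$-coordinates of $\Lambda$, with the uniform measure $\mu$. Let $A(u)$ be the matrix with entries $(u,\phi(u))$. If $U$ is small enough, then $A(u)$ is continuous, positive semidefinite and singular on $U$, and its largest eigenvalue $\lambda(u)$ is at least $1$.

The set $K$ of polynomials of norm one in $\mathcal C_{4L}$ is compact. By the choice of $L$, none of them is divisible by $\det_G$. Lemmas 1 and 2 give $\eta>0$ such that

$$\mu\{u:|f(A(u))|<\eta\}\le\frac1{10s}\quad\text{for all }f\in K.$$

By uniform continuity there is $t_0\in(0,1/2]$ such that

$$|f(A(u)+tI)-f(A(u))|\le\eta/3\quad\text{for }f\in K,\ u\in U,\ |t|\le t_0.$$

Put $t_1=t_0/(9\alpha)$ and $A_i=A(u)+t_iI$ for $i=0,1$. Choose $M$ so that both matrices belong to $\operatorname{Sym}(G,M)$ for all $u\in U$. We have

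$$\frac{\operatorname{cond}A_1}{\operatorname{cond}A_0}=9\alpha\,\frac{\lambda(u)+t_1}{\lambda(u)+t_0}>4\alpha. \tag{2}$$

Fix any tree of depth at most $L$. For a set of $u$ of measure at least $9/10$, every nonzero polynomial $f$ on its list satisfies $1/2\le f(A_1)/f(A_0)\le2$. For such $u$ the two inputs follow the same path. Either both fail, or their outputs satisfy $|\kappa_1|\le4|\kappa_0|$. If both outputs satisfied (1), we would get

$$\operatorname{cond}A_1\le\alpha\kappa_1\le4\alpha\kappa_0\le4\alpha\operatorname{cond}A_0,$$

contrary to (2).

So each tree is correct on both inputs for a set of $u$ of measure at most $1/10$. On the other hand, for each $u$ the random tree of an estimator is correct on both inputs with probability at least $1/3$. This contradicts Fubini's theorem. $\square$

The constant in Theorem 1 does not depend on $\alpha$. A larger factor only increases the value of $M$ used in the proof. The matrices in the proof have nonpositive off-diagonal entries and can be taken arbitrarily close to the graph Laplacian.

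## 3 Solving a linear system with an estimator

Let $G^+$ be $G$ with one new vertex, numbered $n+1$ and joined to all the others. Recall that a graph $H$ on $q$ vertices is a *minor* of $G$ if $G$ has disjoint connected vertex sets $V_1,\dots,V_q$, with an edge between $V_a$ and $V_b$ for every edge $ab$ of $H$.

Call a substitution *simple* if it replaces each variable either by a constant or by a new variable plus a constant.

**Lemma 3** *(a) Let $g$ be a polynomial in $N$ variables. If $g'\ne0$ is the limit of polynomials $c_j\,g\circ\sigma_j$, with real $c_j$ and simple substitutions $\sigma_j$, then $\operatorname{exc}(g')\le\operatorname{exc}(g)+N$.*

*(b) If $H$ is a minor of $G$, then $\operatorname{exc}(H)\le\operatorname{exc}(G)+N(G)$.*

**Proof:** (a) Let $gh\in\mathcal C_\ell$ with $h\ne0$. By changing the constants of $\sigma_j$ slightly, we can ensure that $h\circ\sigma_j\ne0$ without changing the limit $g'$. A subsequence of $h_j=h\circ\sigma_j/\|h\circ\sigma_j\|$ converges to some $h'\ne0$. The polynomial $(c_j\,g\circ\sigma_j)h_j$ is a scalar multiple of $(gh)\circ\sigma_j$, so it lies in $\mathcal C_{\ell+N}$. Hence so does the limit $g'h'$.

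(b) For $B\in\operatorname{Sym}(H)$ define $A(B)\in\operatorname{Sym}(G)$ as follows. Put $b_{aa}$ at one diagonal position in $V_a$, put $b_{ab}$ on one edge joining $V_a$ and $V_b$, and put zeros elsewhere.

Choose a spanning tree of each $V_a$. Consider the $n-q$ linear forms $x_i-x_j$, for the edges $ij$ of these trees, and $x_i$, for the vertices $i$ in no $V_a$. Let $W\in\operatorname{Sym}(G)$ be the matrix of the sum of their squares. These forms, together with one coordinate from each $V_a$, define a change of variables with determinant $\pm1$. In the new variables the quadratic form of $A(B)+tW$ has the matrix

$$\begin{pmatrix}B&*\\ *&*+tI_{n-q}\end{pmatrix},$$

where the starred blocks do not depend on $t$. Thus $t^{q-n}\det(A(B)+tW)\to\det B$ as $t\to\infty$, and (a) applies. $\square$

We now prove the first main result.

**Theorem 2** *Let $G$ be any pattern, and let $F$ be a connected pattern having $G^+$ as a minor, for example $F=G^+$. Then for every $\alpha>1$,*

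$$\operatorname{sol}(G)\le C\operatorname{est}(F,\alpha).$$

**Proof:** Let $\ell=\operatorname{exc}(G^+)$. Theorem 1 and Lemma 3 give $\ell\le5\operatorname{est}(F,\alpha)$. Also $N=N(G)\le\operatorname{est}(F,\alpha)$. It is therefore enough to construct, for any $M$, $\varepsilon$ and $\delta$, a solver of cost $O(\ell+N)$.

Write the entries of a matrix in $\operatorname{Sym}(G^+)$ as $(A,b,z)$, with $A\in\operatorname{Sym}(G)$, $b\in\mathbb R^n$ and $z\in\mathbb R$. Its determinant is $w\det A$, where

$$w=z-b^TA^{-1}b.$$

Take a nonzero multiple $f\in\mathcal C_\ell$ of this determinant. Write $f=(\det_{G^+})^eh$, where $e\ge1$ and $\det_{G^+}$ does not divide $h$. Then $f=w^eg$ with the polynomial $g=(\det A)^eh$. By Lemma 1 and the change of variables $b=Ax$,

$$\Psi(A,x)=g(A,\,Ax,\,x^TAx)$$

is a nonzero polynomial. Differentiation gives

$$\partial_zf=w^{e-1}(eg+w\,\partial_zg),\qquad \nabla_bf=w^{e-1}(-2eg\,A^{-1}b+w\,\nabla_bg). \tag{3}$$

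Let $A$ be positive definite, $c\ne0$ and $\tau>0$. We evaluate (3) at

$$b=Ax+\tau c,\qquad z=x^TAx+2\tau\,x^Tc. \tag{4}$$

This point can be formed with $O(N)$ operations, without solving any system. At this point

$$A^{-1}b=x+\tau A^{-1}c,\qquad w=-\tau^2\,c^TA^{-1}c\ne0.$$

Define

$$y_f=-\frac1\tau\Big(x+\frac{\nabla_bf}{2\,\partial_zf}\Big).$$

The factor $w^{e-1}$ cancels, and (3) yields

$$y_f-A^{-1}c=\tau\,(c^TA^{-1}c)\,\frac{\nabla_bg+2(\partial_zg)\,A^{-1}b}{2\,(eg+w\,\partial_zg)}. \tag{5}$$

As $\tau\to0$, the denominator tends to $2e\Psi(A,x)$. Consider any compact set of triples $(A,x,c)$ on which $A$ is positive definite, $c\ne0$ and $\Psi(A,x)\ne0$. For all small $\tau>0$ we have $\partial_zf\ne0$ throughout this set, and $y_f\to A^{-1}c$ uniformly on it.

It remains to make an algorithm out of (5). If $c=0$, return zero. Otherwise use $O(N)$ operations to scale the data so that $\operatorname{tr}A=1$ and $\|c\|_\infty=1$, and undo the scaling at the end. After scaling $\|A^{-1}c\|\ge1$, so an absolute error of $\varepsilon$ is sufficient. The scaled matrices form a compact set $K$ on which $\lambda_n\ge1/(nM)$. We choose the parameters in the following order.

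1. Choose a closed cube centered at zero in $\operatorname{Sym}(G)$, so small that for all $R$ in it and all scaled data, $A+R$ is positive definite and $\|(A+R)^{-1}c-A^{-1}c\|\le\varepsilon/3$.

2. Let $R$ be uniform in this cube, and let $x$ be independent and uniform in $[-1,1]^n$. By Lemma 2 there is $\eta>0$ such that, for each $A\in K$, the event $|\Psi(A+R,x)|\ge\eta$ has probability at least $1-\delta$. The triples $(A+R,x,c)$ arising in this event form a compact set $Z$.

3. Choose $\tau$ so that on $Z$ we have $\partial_zf\ne0$ and $\|y_f-(A+R)^{-1}c\|\le\varepsilon/3$. Here $A+R$ takes the place of $A$ in (3) and (4).

4. The vector $y_f$ does not change when $f$ is multiplied by a nonzero scalar. It depends continuously on the coefficients of $f$, uniformly on $Z$. Since $f\in\mathcal C_\ell$, there is a polynomial $\tilde f$, computable by $\ell$ operations, such that $\partial_z\tilde f\ne0$ and $\|y_{\tilde f}-y_f\|\le\varepsilon/3$ on $Z$.

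The solver draws $R$ and $x$ and returns $y_{\tilde f}$. By the theorem of Baur and Strassen [6], all first derivatives of a polynomial computable by $\ell$ operations can be computed by $O(\ell)$ operations. The cost is thus $O(\ell+N)$, independently of $M$, $\varepsilon$ and $\delta$. $\square$

The converse is Dixon's method [16]. We include a proof because our solvers are inexact.

**Theorem 3** *For every pattern $G$ and every $\alpha>1$,*

$$\max\{\operatorname{est}(G,\alpha),\ \operatorname{est}(G^+,\alpha)\}\le C\Big(1+\frac{\ln n}{\ln\alpha}\Big)\operatorname{sol}(G).$$

**Proof:** Let $B$ belong to $\operatorname{Sym}(G,M)$ or $\operatorname{Sym}(G^+,M)$, let $m$ be its order, and scale it to have trace one. Draw $v$ uniformly from the unit sphere and put $s_j=v^TB^jv$.

The ratios $s_j/s_{j-1}$ are nondecreasing by the Cauchy–Schwarz inequality. If $v_1$ is the component of $v$ along a unit eigenvector for $\lambda_1(B)$, it follows that

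$$\lambda_1(B)\ge s_k/s_{k-1}\ge s_k^{1/k}\ge|v_1|^{2/k}\lambda_1(B).$$

The probability that $|v_1|\le t$ is at most $t\sqrt m$, see [16]. Apply this with $t^2=1/(100m)$ to both $B$ and $B^{-1}$, and take $k=\lceil4\ln(100m)/\ln\alpha\rceil$. With probability at least $0.8$, the number

$$\rho=\frac{s_k}{s_{k-1}}\cdot\frac{s_{-k}}{s_{-k+1}}$$

lies between $\alpha^{-1/2}\operatorname{cond}B$ and $\operatorname{cond}B$.

Computing $\rho$ takes $k$ solves with $B$ and $O(kN)$ further operations. If $B$ has pattern $G^+$, block elimination reduces the solves to $k+1$ solves with its leading block. This block lies in $\operatorname{Sym}(G,M)$ by eigenvalue interlacing.

The pair $(B,v)$ ranges over a compact set. On this set all divisors in the computation, namely the $s_j$ and the scalar Schur complement, are bounded away from zero. Hence there is $\varepsilon>0$ such that relative errors of $\varepsilon$ in the solves give a value $\tilde\rho$ with $\alpha^{-1/4}\le\tilde\rho/\rho\le\alpha^{1/4}$. Use independent $(\varepsilon,\delta)$-solvers with $\delta=1/(10(k+1))$. Then $\kappa=\alpha^{-1/4}\tilde\rho$ satisfies (1) with probability at least $0.7$. $\square$

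Let $Q_m$ be the $m\times m\times m$ grid, which is the pattern of the seven-point difference scheme.

**Corollary 1** *For every pattern $G$, every $m\ge2$ and every $\alpha>1$,*

$$C^{-1}\operatorname{sol}(G)\le\operatorname{est}(G^+,\alpha)\le C\Big(1+\frac{\ln n}{\ln\alpha}\Big)\operatorname{sol}(G),$$

$$C^{-1}\operatorname{sol}(Q_m)\le\operatorname{est}(Q_{2m},\alpha)\le C\Big(1+\frac{\ln m}{\ln\alpha}\Big)\operatorname{sol}(Q_{2m}).$$

**Proof:** We only need to check that $Q_m^+$ is a minor of $Q_{2m}$. Label the vertices of $Q_{2m}$ by $\{0,\dots,2m-1\}^3$. For each $p$ with three even coordinates take the set $\{p,p+e_1,p+e_2,p+e_3\}$. These sets represent $Q_m$. The remaining vertices are those with at least two odd coordinates. They form a connected set, which contains $p+e_1+e_2$ for each $p$ and so is adjacent to all the previous sets. $\square$

Note that $N(G^+)\le3N(G)$. So if all patterns admit estimators of cost $O(N^\beta)$, with factors $\alpha$ that may grow arbitrarily fast with the pattern, then $\operatorname{sol}(G)=O(N^\beta)$ for all patterns. Corollary 1 also limits what can be gained from roughness. On a bordered pattern, replacing $\alpha=2$ by any larger factor saves at most a factor $O(\ln n)$.

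## 4 Lower bounds dependent on the sparsity pattern

Let $\omega\in[2,3]$ be the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$, see [9]. Define

$$\Gamma(G)=\max\sum_sk_s^\omega,$$

where the maximum is over all lists of positive integers $k_s$ such that the disjoint union of the $k_s\times k_s$ grids is a minor of $G$. Single vertices count as grids, and $\sum_sk_s^2\le n$. Hence

$$n\le\Gamma(G)\le n^{\omega/2}.$$

We first place a dense determinant inside a grid. The construction uses the familiar way of crossing two wires by three additions. For related planar constructions see [11].

**Lemma 4** *Let $X=(x_{lj})$ be an $m\times m$ matrix of variables and let $k\ge6m$. A simple substitution turns the determinant of the $k\times k$ grid pattern into a nonzero multiple of $\det X$.*

**Proof:** Put $T=3(2m-1)$, and use the grid points $(i,t)$ with $1\le i\le2m$ and $0\le t\le T+1$. Points with $i+t\equiv m\pmod2$ carry unknowns $w(i,t)$. The other points with $1\le t\le T$ carry equations

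$$a\,w(i,t-1)+a'\,w(i-1,t)+a''\,w(i+1,t)-w(i,t+1)=0,$$

with coefficients to be chosen and with missing neighbours omitted.

Think of row $i$ as a wire and of $t$ as time. The equation at $(i,t)$ replaces the value on wire $i$ by a combination of the current values on wires $i-1$, $i$ and $i+1$. Each row has one more unknown than equations, and the first unknowns of the rows determine all the others.

Denote these first unknowns by $u_1,\dots,u_m,v_1,\dots,v_m$. We move the $u$'s past the $v$'s in $2m-1$ rounds of three time steps. In round $r=m-j+l$, the value $u_j$ is on wire $i=j+l-1$, and the value $v$ that has evolved from $v_l$ is on wire $i+1$. At times $3r-2$, $3r-1$ and $3r$ we update wires $i$, $i+1$ and $i$ as follows:

$$(u_j,\ v)\to(u_j+v,\ v)\to(u_j+v,\ u_j)\to(v+x_{lj}u_j,\ u_j).$$

The parities are right because $i+3r-2\equiv m+1\pmod2$. Pairs of wires used in the same round are disjoint. The last update uses the coefficient $x_{lj}-1$, and all other coefficients are constants. Every remaining equation copies the value on its wire. The final values are then $(v+Xu,\ u)$, where $u$ and $v$ now denote the vectors of first unknowns.

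Delete the first unknown in rows $m+1,\dots,2m$ and the last unknown in rows $1,\dots,m$, that is, set them to zero. What remains is a square homogeneous system with a matrix $B(X)$. For any complex $X$, its solutions correspond to the solutions of $Xu=0$. So $\det B(X)$ and the irreducible polynomial $\det X$ have the same complex zeros. Hence $\det B(X)$ is a nonzero multiple of $\det X$.

Finally, put each coefficient of $B(X)$ on the grid edge joining its equation and its unknown. Put ones on the diagonal at all unused vertices, and zeros everywhere else. Up to a symmetric permutation, the resulting matrix is

$$\begin{pmatrix}0&B(X)\\ B(X)^T&0\end{pmatrix}\oplus I,$$

and its determinant is $\pm(\det B(X))^2$. $\square$

A pattern may contain many disjoint grids, and we need their costs to add up. We use Schönhage's asymptotic sum inequality [26], see also [9, Chapters 15 and 20]. Let $P_s,Q_s,R_s$ be $m_s\times m_s$ matrices of distinct variables, $s=1,\dots,p$. The inequality states that if the trilinear form

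$$\sum_{s=1}^p\operatorname{tr}(R_sP_sQ_s) \tag{6}$$

is a limit of trilinear forms of tensor rank at most $r$, where $r>p$, then $\sum_sm_s^\omega\le r$.

For $p=1$ the next lemma is, up to constants, a case of the theorem of Andrews [3]. The degeneration to a product of leading minors is due to Andrews and Forbes [4]. We obtain it directly from the triangular factorization.

**Lemma 5** *Let $X_1,\dots,X_p$ be square matrices of distinct variables, of orders $3m_1,\dots,3m_p$. Then*

$$\sum_{s=1}^pm_s^\omega\le6\operatorname{exc}\Big(\prod_{s=1}^p\det X_s\Big)+p.$$

**Proof:** Let $f\in\mathcal C_\ell$ be a nonzero multiple of the product. Clearly $\ell\ge1$. Let $\mathcal M_\ell$ be the closure of the set of polynomials computable with $\ell$ multiplications when real affine combinations are free. It contains $f$, and it is preserved by scaling and by affine substitutions.

Regard $f$ as a function of the block diagonal matrix $X=\operatorname{diag}(X_1,\dots,X_p)$, of order $q$. Let $L$ and $U$ be unit lower and unit upper triangular matrices with the same block structure, and let $D=\operatorname{diag}(d_1,\dots,d_q)$. Expand

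$$f(LDU)=\sum_ec_e(L,U)\,d_1^{e_1}\cdots d_q^{e_q}.$$

This polynomial is nonzero, since the products $LDU$ are dense. It is divisible by $d_1\cdots d_q$.

Choose rationally independent numbers $0<\theta_1<\dots<\theta_q$. Among the exponents with $c_e\ne0$, let $e$ be the unique one minimizing $\theta\cdot e$. All its entries are positive. Fix $L_0$ and $U_0$ with $c_e(L_0,U_0)\ne0$.

Let $T=\operatorname{diag}(t^{\theta_1/2},\dots,t^{\theta_q/2})$. If $X=LDU$, then

$$L_0TXTU_0=(L_0\,TLT^{-1})\,(T^2D)\,(T^{-1}UT\,U_0).$$

Both $TLT^{-1}$ and $T^{-1}UT$ tend to $I$ as $t\to0^+$. Therefore

$$\frac{f(L_0TXTU_0)}{t^{\theta\cdot e}\,c_e(L_0,U_0)}\ \longrightarrow\ \prod_{i=1}^qd_i(X)^{e_i}$$

for every $X$ with nonzero leading minors, where $d_i(X)$ are the pivots of $X$. For polynomials of bounded degree, pointwise convergence on an open set implies convergence of the coefficients. So the limit is a polynomial $\Phi\in\mathcal M_\ell$.

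Now substitute

$$X_s=\begin{pmatrix}I&P_s&0\\ 0&I&Q_s\\ R_s&0&I\end{pmatrix}.$$

The first $2m_s$ pivots of this matrix equal one. The others are the pivots of its Schur complement $I+R_sP_sQ_s$. Near zero they equal $1+(R_sP_sQ_s)_{ii}$ plus terms of degree at least six. Thus the cubic part of $\Phi$ becomes

$$\sum_s\operatorname{tr}(E_sR_sP_sQ_s),$$

where $E_s$ is diagonal and its diagonal entries are some of the positive numbers $e_i$. After replacing $R_s$ by $E_s^{-1}R_s$, we have a polynomial in $\mathcal M_\ell$ whose cubic part is (6).

It remains to pass to tensor rank, which is a standard step. Let a polynomial in the three groups of variables $P$, $Q$, $R$ be computable with $\ell$ multiplications. By [6], its derivatives with respect to all the variables $R$ are computable with $3\ell$ multiplications. Set $R=0$. The part of a product $gh$ that is bilinear in $(P,Q)$ is

$$g_0h_{PQ}+h_0g_{PQ}+g_Ph_Q+h_Pg_Q,$$

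where subscripts denote the constant, linear and bilinear parts. By induction, the bilinear parts of all the derivatives lie in the span of $6\ell$ bilinear forms of rank at most one. So the trilinear part of the polynomial has rank at most $6\ell$.

Hence (6) is a limit of forms of rank at most $6\ell$. Schönhage's inequality with $r=6\ell+p$ completes the proof. $\square$

**Theorem 4** *For every connected pattern $G$ and every $\alpha>1$,*

$$\operatorname{est}(G,\alpha)\ge C^{-1}\Gamma(G),\qquad \operatorname{sol}(G)\ge C^{-1}\Gamma(G).$$

**Proof:** Take grids attaining $\Gamma(G)$. Those with $k_s<18$ contribute at most $18\sum_sk_s^2\le18n$. For the others, if there are any, put $m_s=\lfloor k_s/18\rfloor\ge k_s/36$.

Their disjoint union is a minor of $G$, and its determinant is the product of the determinants of the grids. Apply Lemma 3(b), and then Lemma 3(a) with the substitutions of Lemma 4, using a separate matrix $X_s$ of order $3m_s$ for each grid. Passing from a polynomial to one of its divisors cannot increase $\operatorname{exc}$, so

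$$\operatorname{exc}\Big(\prod_s\det X_s\Big)\le\operatorname{exc}(G)+2N.$$

Lemma 5 now gives

$$\Gamma(G)\le18n+36^3\big(6\operatorname{exc}(G)+12N+n\big)\le C(\operatorname{exc}(G)+N). \tag{7}$$

The first bound follows from Theorem 1, since every cost is at least $N$. The second follows from the first and Theorem 3 with $\alpha=n$. $\square$

## 5 Optimality of nested dissection

We now show that Theorem 4 is nearly sharp for each connected pattern that excludes a fixed minor. Planar patterns exclude the complete graph on five vertices. No bound on the vertex degrees is needed.

**Theorem 5** *Fix a graph $H$ and numbers $\alpha>1$ and $\varepsilon>0$. There is $K=K(H,\alpha,\varepsilon)$ such that every connected pattern $G$ with no $H$ minor satisfies*

$$C^{-1}\Gamma(G)\le\operatorname{est}(G,\alpha)\le Kn^\varepsilon\,\Gamma(G),$$

$$C^{-1}\Gamma(G)\le\operatorname{sol}(G)\le Kn^\varepsilon\,\Gamma(G).$$

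*The upper bounds are attained by algorithms that do not depend on $M$ and that factor the matrix by block elimination in a nested dissection order. The solver is deterministic and exact.*

**Proof:** The lower bounds are Theorem 4. For the upper bounds we use three known facts, in which $\gamma\ge1$ depends only on $H$.

* A graph with $q$ vertices and treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves components with at most $q/2$ vertices [24].
* A nonempty graph with no $H$ minor and treewidth $t$ has a $k\times k$ grid minor with $t+1\le\gamma k$. See [25] for planar graphs and [12] in general.
* A graph with $q$ vertices and no $H$ minor has at most $\gamma q$ edges [22].

We divide $G$ recursively into connected *pieces*. The only piece at level zero is the whole vertex set. In each piece $V$ choose a separator $S_V$ by the first fact. The components of $V\setminus S_V$ are the children of $V$, and they belong to the next level.

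There are $h\le1+\log_2n$ levels. The separators are nonempty and partition the vertices, so there are at most $n$ pieces. The pieces of one level are disjoint, so the second fact gives, for each level,

$$\sum_{V\text{ in the level}}|S_V|^\omega\le\gamma^\omega\,\Gamma(G). \tag{8}$$

Let $\partial V$ be the set of vertices outside $V$ that are adjacent to $V$. It lies in the union of the separators of the proper ancestors of $V$. Put $r_V=|S_V|+|\partial V|$.

Eliminate the blocks $S_V$, children before parents. Eliminating a whole piece $V'$ changes only the entries in $\partial V'\times\partial V'$. Disjoint pieces are not adjacent, and $\partial V'\subseteq S_V\cup\partial V$ for each child $V'$ of $V$. So when $S_V$ is eliminated, its rows are supported in $S_V\cup\partial V$.

This step requires the inversion of a positive definite block, two matrix products and a subtraction, all of order at most $r_V$. A positive definite matrix can be inverted by the block recursion of [27] without pivoting. For any fixed $\tau>\omega$ the step therefore costs $O(r_V^\tau)$. Once the factors are known, a solve costs $O(\sum_Vr_V^2)$.

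To bound $\sum_Vr_V^\omega$ we use a contraction argument of Gilbert and Tarjan [18]. For a proper ancestor $W$ of $V$ let $b_{VW}=|\partial V\cap S_W|$. By convexity and $\omega\le3$,

$$r_V^\omega\le h^2\Big(|S_V|^\omega+\sum_Wb_{VW}^\omega\Big). \tag{9}$$

There are at most $nh$ pairs $(V,W)$. So the terms with $b_{VW}\le2\gamma$ contribute at most $(2\gamma)^\omega nh$ to $\sum_{V,W}b_{VW}^\omega$.

For the other terms fix $W$ and a level. Let $\mathcal F$ be the family of descendants $V$ of $W$ at this level with $b_{VW}>2\gamma$. Contract each member of $\mathcal F$ to a vertex. These vertices and $S_W$ span a bipartite minor of $G$ with $\sum_{V\in\mathcal F}b_{VW}$ edges. By the third fact,

$$\sum_{V\in\mathcal F}b_{VW}\le\gamma(|S_W|+|\mathcal F|)\le\gamma|S_W|+\frac12\sum_{V\in\mathcal F}b_{VW}.$$

Since $b_{VW}\le|S_W|$, it follows that

$$\sum_{V\in\mathcal F}b_{VW}^\omega\le2\gamma|S_W|^\omega.$$

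Sum over all levels and all $W$, and use (8), (9) and $n\le\Gamma(G)$. We obtain

$$\sum_Vr_V^\omega=O(h^4\,\Gamma(G)),$$

with a constant depending only on $H$.

Take $\tau=\omega+\varepsilon/2$. Since $r_V\le n$ and $N\le(1+\gamma)n$, the factorization and a solve cost $O(n^{\varepsilon/2}h^4\,\Gamma(G))$. With exact solves, the estimator of Theorem 3 does not depend on $M$, and it multiplies the cost by $O(1+\ln n/\ln\alpha)$. The logarithmic factors are absorbed by $n^{\varepsilon/2}$. $\square$

For example, consider the five-point pattern on a $k\times l$ grid, where $2\le k\le l$ and $n=kl$. It contains $\lfloor l/k\rfloor$ disjoint $k\times k$ grids. Its treewidth is $k$, so it has no larger square grid as a minor. Hence

$$\tfrac12\,nk^{\omega-2}\le\Gamma(G)\le nk^{\omega-2}.$$

**Corollary 2** *For the five-point pattern on a $k\times l$ grid, $2\le k\le l$, and any fixed $\alpha>1$, both $\operatorname{est}(G,\alpha)$ and $\operatorname{sol}(G)$ equal $n^{1+o(1)}k^{\omega-2}$. For a square grid they equal $n^{\omega/2+o(1)}$.*

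Thus the square grid admits estimation at a cost $n^{1+o(1)}$, independent of $M$, if and only if $\omega=2$. A recent preprint [23] gives $\omega\le9/4$, and a matching lower bound is reported in [29]. We use neither result. If $\omega=9/4$, the cost on a square grid is $n^{9/8+o(1)}$.

## 6 Final Remarks

**Remark 1**

The proof of Theorem 1 uses compactness and gives no explicit value of $M$. In our model this value must be very large. Indeed, scale $A\in\operatorname{Sym}(G,M)$ to have trace one, and locate each entry within $1/(4n^2M)$ by bisection. The leaf reached then determines $A$ up to an error of norm at most $\lambda_n/4$, so it can store a valid estimate. This gives

$$\operatorname{est}(G,3,M)=O(N\log(nM)).$$

The tree has exponential size and is not a practical method. It does show that, on the square grid, the bound of Theorem 4 for $\alpha\ge3$ can hold only when $\log(nM)$ is at least of order $n^{\omega/2-1}$. Our theorems therefore do not conflict with the efficiency of the Lanczos algorithm for moderate $M$. Likewise, Theorem 2 is an existence statement about operation counts in exact arithmetic, and it makes no claim of numerical stability.

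**Remark 2**

Two related problems are already hard for well-conditioned matrices. Let $G$ be connected.

The first is to decide, with probability at least $2/3$, whether $\lambda_n(A)>1$, the answer being a label on the leaf. In the proof of Theorem 1 use the two inputs $A(u)\pm t_0I$, and let the tree begin by adding $I$ to its input. The two inputs reach the same leaf for a set of $u$ of measure at least $9/10$, unless both fail, but they require different answers. So the cost is at least $\operatorname{exc}(G)/4$, and by (7) it is at least $C^{-1}\Gamma(G)$. The matrices tested have condition number of the order of the largest vertex degree.

The second is to solve $Ay=c$ exactly, by a deterministic tree of depth $L$, on some nonempty open set of data. Some leaf is reached on a set with nonempty interior. Its last output $P/Q$ therefore satisfies

$$P\det A=Q\,(\operatorname{adj}(A)\,c)_n$$

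identically. The last factor is nonzero and has degree $n-1$ in $A$, so Lemma 1 shows that $\det_G$ divides $Q$. Fixing a value of $c$ for which $Q$ remains nonzero gives $\operatorname{exc}(G)\le4L$. By (7), nested dissection is optimal among exact solvers, up to $n^{o(1)}$, on the patterns of Theorem 5. This holds even for matrices arbitrarily close to the identity.

**Remark 3**

The lower bounds for estimators also hold for expected cost. If the expected depth is at most $L$ on every admissible input, stop the computation at depth $12L$. The success probability is then at least $7/12$. Two inputs are both handled correctly with probability at least $1/6>1/10$, which is all that the proof of Theorem 1 needs.

Our model has no square roots. It includes the root-free forms of the Cholesky and Lanczos algorithms, but we have not proved the theorems with square roots as an additional operation. We also do not know whether the border in Corollary 1 can be removed for every connected pattern, nor the order of $\operatorname{sol}(Q_m)$.
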